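# A Short Proof of the Convergence of Sampling-Based GNNs under Local Graph Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alimohammadi, Ruiz and Saberi studied Graph Neural Networks (GNNs) trained on samples from a locally convergent graph sequence. Their main theorem states that training reaches an $\epsilon$-stationary point of the loss on the limit graph in $\tilde O(1/\epsilon^2)$ steps. We give a short, self-contained proof under the same assumptions. We run exact gradient descent on the limit, fix the number of steps it needs, and only then let the samples grow. A one-line recursion shows that sampled training follows this trajectory. The argument also shows that the learned weights themselves are close to those learned on the limit, and it allows a subgraph to be reused across steps.

## 1 Introduction

Training a GNN on a very large graph is expensive, so practitioners often compute gradients on samples. Alimohammadi, Ruiz and Saberi (2023), henceforth ARS, justify this by modeling the large graph as the local limit of the samples. By their Theorem 5.4, a fixed learning rate and large enough samples make the gradient of the limit loss at most $\epsilon$ within $\tilde O(1/\epsilon^2)$ steps.

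Their proof follows the random iterates. It truncates degrees to show that the neighborhoods in a minibatch are disjoint, and applies Hoeffding's inequality. It then derives a high-probability descent estimate for inexact gradients and sums it up to a stopping time. This route needs accurate gradients at weights that depend on the earlier samples, over a number of steps that is not bounded in advance.

We remove these steps by doing the optimization on the limit, where it is exact. Gradient descent on the limit needs $T=O(1/\epsilon^2)$ steps, and its iterates do not depend on the samples. It is enough for the sampled gradients to be accurate at these $T$ points, and this follows from convergence of the loss at each fixed weight.

**Summary.** This paper provides:

- A proof of the ARS theorem from a variance bound, Taylor's inequality and the triangle inequality (Theorem 5.4). The whole proof is in Appendix A.
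- Stronger conclusions from the same proof. The weights stay close to those trained on the limit, different steps may use dependent samples, and minibatches have no upper size limit.
- A treatment of the other possible readings of the original statement, with proofs where they hold and counterexamples where they fail (Corollary 5.5 and Appendix C). The main proof does not use this material.

## 2 Related Work

**Training on graph limits.** The only earlier proof of the theorem that we know is in Appendix E of ARS. Its descent and stopping-time arguments follow the graphon analysis of Cerviño et al. (2021). Local convergence is due to Benjamini and Schramm (2001) and Aldous and Steele (2004). We use the model and definitions of ARS, but none of their lemmas.

**Biased stochastic gradients.** Chen et al. (2018, Appendix D) analyze FastGCN by letting the sample size grow at a fixed iteration. Chen and Luss (2018) treat consistent gradient estimators under a tail bound at every iterate. Ajalloeian and Stich (2020) give a short analysis when the bias is controlled at all weights simultaneously. The ARS assumptions give convergence only at each fixed weight, so these last two results need a further localization argument before they apply. Our proof needs no such argument.

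**Comparison with a limit trajectory.** Coupling a finite system to its limit is a classical method; see Sznitman (1991). Amir et al. (2022) compare empirical and population gradient descent for convex losses. Proposition 1 of Li and Giessing (2026) is a continuous-time counterpart of our Lemma A.2. Bounding derivatives by function values goes back to Landau (1913), and the estimate for exact gradient descent is standard (Nesterov, 2004). Our contribution is to show that these elementary tools suffice for the ARS theorem.

## 3 Sampling-Based GNNs

### 3.1 GNNs: Preliminaries

Graphs are locally finite and carry attributes, which include features and labels. An $L$-layer GNN computes node embeddings through $L$ rounds of neighborhood aggregation. We collect its weights in a vector $w\in\mathbb R^d$ and write $|\cdot|$ for the Euclidean norm.

A computational graph sampler $\nu_C$ chooses which neighbors take part in the aggregation. Let
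$$\ell(w;G,v,\xi)$$
be the resulting loss at node $v$ of $G$. Here $\xi$ is a random seed that determines the output of $\nu_C$ and any auxiliary nodes used by the loss, such as negative samples. The architecture enters the analysis only through $\ell$.

Let $G_n$ be a possibly random graph on $n$ nodes, representing a subgraph sample of size $n$. Its loss is
$$\mathcal L_n(w)=\frac1n\sum_{v\in V(G_n)}\mathbb E_\xi\,\ell(w;G_n,v,\xi).$$

### 3.2 Training on Sampled Subgraphs

A *minibatch loss* with graph size $n$ and batch size $b$ is the random function
$$f(w)=\frac1b\sum_{i=1}^b\ell(w;G_n,v_i,\xi_i).$$
The nodes $v_i$ are drawn uniformly from $G_n$, with or without replacement, and each receives an independent seed. Full-batch training is the case $b=n$ without replacement.

With uniform node sampling, Algorithm 2 of ARS performs the updates
$$W_{t+1}=W_t-\eta\nabla f_t(W_t),\tag{1}$$
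where $f_t$ is a minibatch loss with prescribed sizes $n_t$ and $b_t$. The initialization $W_0$ has an arbitrary fixed law and is independent of each $f_t$. We allow the $f_t$ to depend on one another.

## 4 Graph Limits and Limit GNNs

### 4.1 Graph Limit Theory

**Definition 4.1 (Local convergence).** Let $\mu$ be a probability measure on rooted graphs with attributes. The sequence $G_n$ *converges locally in probability* to $\mu$ if
$$\frac1n\sum_{v\in V(G_n)}g(G_n,v)\xrightarrow{\mathbb P}\mathbb E_\mu\, g(G,o)$$
for every bounded continuous $g$. Two rooted graphs are close when their balls of large radius around the root are isomorphic.

**Definition 4.2 (Almost local functions, after ARS).** A function $g$ of $k$ rooted graphs is *almost local* if there is a function $\tilde g$ with the following property. Whenever $G_n$ converges locally to $\mu$, the average of $g$ over $k$ independent uniform roots of $G_n$ converges in probability to $\mathbb E_{\mu^{\otimes k}}\,\tilde g$.

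### 4.2 Training in the Limit

If the loss is almost local and $G_n$ converges to $\mu$, then by definition
$$\mathcal L_n(w)\xrightarrow{\mathbb P}\mathcal L(w)\qquad\text{for each fixed }w,\tag{2}$$
where the deterministic number $\mathcal L(w)$ is the expected loss of the limit GNN. This is the only fact about graph limits that the main proof uses.

Training on the limit means exact gradient descent from the same initialization:
$$W^\infty_0=W_0,\qquad W^\infty_{t+1}=W^\infty_t-\eta\nabla\mathcal L(W^\infty_t).\tag{3}$$
Lemma A.1 shows that this gradient exists.

## 5 Convergence of Sampling-Based GNNs

We work under the three assumptions of ARS. For constants $M,C>0$, let $\mathcal F$ be the class of differentiable functions $\varphi:\mathbb R^d\to[0,M]$ such that both $\varphi$ and $\nabla\varphi$ are $C$-Lipschitz. Nonnegativity is no restriction, since a constant can be added to a bounded loss.

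**Assumption 5.1 (Loss function).** Every map $w\mapsto\ell(w;G,v,\xi)$ belongs to $\mathcal F$.

**Assumption 5.2 (Almost locality).** For each $w$, the loss, averaged over $\nu_C$ and viewed as a function of rooted graphs, is almost local.

**Assumption 5.3 (Convergent samples).** The sequence $G_n$ converges locally in probability to $\mu$.

ARS also assume that the sampler and the individual layers are almost local. We do not need this separately.

ARS define reaching the $\epsilon$-neighborhood of the optimal limit GNN by a bound on the expected gradient of the limit loss. The number of training steps in their proof is accordingly
$$t^*=\inf\{t\ge0:\ \mathbb E|\nabla\mathcal L(W_t)|\le\epsilon\}.$$
We also consider the hitting time of an individual run,
$$\tau=\inf\{t\ge0:\ |\nabla\mathcal L(W_t)|\le\epsilon\}.$$
Both are nonincreasing in $\epsilon$, so it suffices to treat $\epsilon\le1/2$.

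**Theorem 5.4.** *Suppose Assumptions 5.1–5.3 hold, and fix any learning rate $0<\eta\le1/C$. For $0<\epsilon\le1/2$, let*
$$T=\left\lceil\frac{8M}{\eta\epsilon^2}\right\rceil.$$
*There exist $N_\epsilon$ and $B_\epsilon$ such that the following hold whenever all $n_t\ge N_\epsilon$ and all $b_t\ge B_\epsilon$.*

1. *Training reaches the $\epsilon$-neighborhood of the limit GNN: $\mathbb E|\nabla\mathcal L(W_t)|\le\epsilon$ for some $t<T$. Moreover, $\mathbb E\max_{t\le T}|W_t-W^\infty_t|\le\epsilon$.*
2. *The number of steps, and hence of subgraph samples, satisfies $\mathbb E\,t^*=t^*<T=O(1/\epsilon^2)$. Moreover, $\mathbb P(\tau<T)\ge1-\epsilon$.*

The first assertion in each item is the corresponding part of the ARS theorem, and the second is additional. Two conventions come from their proof. The minibatch must be large enough (their Lemma E.1), and the gradient is averaged over $\mu$ before its norm is taken (their Lemmas E.1 and E.3). Example C.1 shows that the theorem fails if either convention is dropped.

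Applying the theorem to successive blocks of $T$ steps also bounds the mean of $\tau$.

**Corollary 5.5.** *Suppose in addition that $W_0,f_0,f_1,\dots$ are independent. Then $\mathbb E\tau\le2T$ if the threshold $N_\epsilon$ is chosen anew for each block of $T$ steps. A single threshold suffices if*
$$\sup_w\mathbb E|\mathcal L_n(w)-\mathcal L(w)|\to0.\tag{4}$$
*Condition (4) holds whenever the attributes take countably many values and the loss at a node depends only on a ball of fixed radius around it.*

Without (4), a single threshold can give $\mathbb E\tau=\infty$ (Example C.2). Thus $t^*$ cannot be replaced by $\tau$ in the general bound on the expected number of steps.

## 6 Conclusion and Future Steps

The ARS theorem holds because finitely many gradient steps commute with the local limit. As in the original, $N_\epsilon$ is not explicit, since (2) comes with no rate. The batch threshold in our proof is explicit but exponential in $T$. For independent steps, Remark B.1 reduces it to $O(1/\epsilon^2)$ for the bound on $t^*$. It would be useful to identify GNN losses for which polynomial sample sizes also keep the weights close.

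## References

- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- D. Aldous and J. M. Steele. The objective method: probabilistic combinatorial optimization and local weak convergence. In *Probability on Discrete Structures*. Springer, 2004.
- Y. Alimohammadi, L. Ruiz and A. Saberi. A local graph limits perspective on sampling-based GNNs. arXiv:2310.10953, 2023.
- I. Amir, R. Livni and N. Srebro. Thinking outside the ball: optimal learning with gradient descent for generalized linear stochastic convex optimization. arXiv:2202.13328, 2022.
- I. Benjamini and O. Schramm. Recurrence of distributional limits of finite planar graphs. *Electronic Journal of Probability* 6, 2001.
- J. Cerviño, L. Ruiz and A. Ribeiro. Learning by transference: training graph neural networks on growing graphs. arXiv:2106.03693, 2021.
- J. Chen and R. Luss. Stochastic gradient descent with biased but consistent gradient estimators. arXiv:1807.11880, 2018.
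- J. Chen, T. Ma and C. Xiao. FastGCN: fast learning with graph convolutional networks via importance sampling. arXiv:1801.10247, 2018.
- E. Landau. Einige Ungleichungen für zweimal differentiierbare Funktionen. *Proceedings of the London Mathematical Society* (2) 13, 1913.
- T. Li and A. Giessing. Statistical inference on gradient flows. arXiv:2606.01257, 2026.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- A.-S. Sznitman. Topics in propagation of chaos. In *Lecture Notes in Mathematics* 1464. Springer, 1991.

## Appendix A. Proof of Theorem 5.4

We first compare gradients at one fixed weight (Lemma A.1), and then compare the two trajectories (Lemma A.2).

Two standard facts about $\mathcal F$ are used. By dominated convergence, $\mathcal F$ is closed under averaging, and gradients commute with averages. Also, every $\varphi\in\mathcal F$ satisfies Taylor's inequality
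$$|\varphi(w+u)-\varphi(w)-\langle\nabla\varphi(w),u\rangle|\le\tfrac C2|u|^2.\tag{5}$$

**Lemma A.1.** *The limit loss $\mathcal L$ belongs to $\mathcal F$, and for each $w$,*
$$\delta_N(w):=\sup_{n\ge N}\mathbb E|\nabla\mathcal L_n(w)-\nabla\mathcal L(w)|\longrightarrow0\quad\text{as }N\to\infty.$$
*Every minibatch loss $f$ with graph size $n\ge N$ and batch size $b$ satisfies*
$$\mathbb E|\nabla f(w)-\nabla\mathcal L(w)|\le C/\sqrt b+\delta_N(w).$$

*Proof.* The losses are bounded, so (2) also holds in $L^1$. In particular, the functions $\mathbb E\mathcal L_n\in\mathcal F$ converge pointwise to $\mathcal L$. By Arzelà–Ascoli, a subsequence of their gradients converges locally uniformly, so $\mathcal L\in\mathcal F$.

For $h>0$, let $D_h\varphi(w)$ be the vector with coordinates $(\varphi(w+he_i)-\varphi(w))/h$. By (5), it is within $C\sqrt d\,h/2$ of $\nabla\varphi(w)$ for $\varphi\in\mathcal F$. Hence
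$$\mathbb E|\nabla\mathcal L_n(w)-\nabla\mathcal L(w)|\le C\sqrt d\,h+\mathbb E|D_h(\mathcal L_n-\mathcal L)(w)|.\tag{6}$$
The last term involves only $d+1$ values of $\mathcal L_n-\mathcal L$, so it vanishes as $n\to\infty$. Letting $h\to0$ gives $\delta_N(w)\to0$.

Now condition on $G_n$. The vectors $Y_i=\nabla\ell(w;G_n,v_i,\xi_i)-\nabla\mathcal L_n(w)$ are centered and satisfy $\mathbb E|Y_i|^2\le C^2$. With replacement, they are independent. Without replacement, the vectors $m_v=\mathbb E[Y_1\mid v_1=v]$ sum to zero, so for $i\ne j$,
$$\mathbb E\langle Y_i,Y_j\rangle=\frac{\sum_{u\ne v}\langle m_u,m_v\rangle}{n(n-1)}=-\frac{\sum_v|m_v|^2}{n(n-1)}\le0.$$
In both cases $\mathbb E|\nabla f(w)-\nabla\mathcal L_n(w)|^2\le C^2/b$. Cauchy–Schwarz and the triangle inequality finish the proof. ∎

**Lemma A.2.** *Let $\Delta=\max_{t\le T}|W_t-W^\infty_t|$. If $n_t\ge N$ and $b_t\ge B$ for all $t<T$, then*
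$$\mathbb E\Delta\le2^T\Big(\frac1{\sqrt B}+\eta\max_{t<T}\mathbb E\,\delta_N(W^\infty_t)\Big).$$

*Proof.* Put $r_t=|\nabla f_t(W^\infty_t)-\nabla\mathcal L(W^\infty_t)|$. Subtract (3) from (1), and add and subtract $\eta\nabla f_t(W^\infty_t)$. Since $\nabla f_t$ is $C$-Lipschitz and $\eta C\le1$,
$$|W_{t+1}-W^\infty_{t+1}|\le2|W_t-W^\infty_t|+\eta r_t.$$
The trajectories start together, so $\Delta\le\eta\sum_{t<T}2^{T-1-t}r_t$.

The point $W^\infty_t$ is a function of $W_0$ alone, and is therefore independent of $f_t$. Conditioning on it and applying Lemma A.1 gives $\mathbb Er_t\le C/\sqrt B+\mathbb E\,\delta_N(W^\infty_t)$. Substituting this in the sum proves the claim. ∎

*Proof of Theorem 5.4.* Applying (5) to one step of (3) gives
$$\mathcal L(W^\infty_{t+1})\le\mathcal L(W^\infty_t)-\tfrac\eta2|\nabla\mathcal L(W^\infty_t)|^2.$$
Summing, we get $\sum_{t<T}|\nabla\mathcal L(W^\infty_t)|^2\le2M/\eta\le T\epsilon^2/4$. By Cauchy–Schwarz and the Lipschitz property of $\nabla\mathcal L$, every run therefore satisfies
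$$\frac1T\sum_{t<T}|\nabla\mathcal L(W_t)|\le\frac\epsilon2+C\Delta.\tag{7}$$

Let $\kappa=\epsilon^2/(2+2C)$ and $B_\epsilon=\lceil4^{T+1}/\kappa^2\rceil$. Since $\delta_N\le2C$ and $\delta_N\to0$ pointwise, dominated convergence gives $\mathbb E\,\delta_N(W^\infty_t)\to0$ for each $t<T$. By Lemma A.2, we can thus choose $N_\epsilon$ so that $\mathbb E\Delta\le\kappa\le\epsilon$.

The right side of (7) now has expectation at most $\epsilon$. Hence $\mathbb E|\nabla\mathcal L(W_t)|\le\epsilon$ for some $t<T$, that is, $t^*<T$. Finally, if $\tau\ge T$, then (7) forces $\Delta>\epsilon/(2C)$. By Markov's inequality, this has probability at most $2C\kappa/\epsilon\le\epsilon$. ∎

## Appendix B. Training with Independent Samples

*Proof of Corollary 5.5.* Condition on $\{\tau\ge kT\}$, if this event has positive probability. The next $T$ steps form a run of (1) whose initialization $W_{kT}$ is independent of its samples. With the threshold that Theorem 5.4 provides for this initialization,
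$$\mathbb P(\tau\ge(k+1)T\mid\tau\ge kT)\le\epsilon\le\tfrac12.$$
Thus $\mathbb E\tau\le T\sum_{k\ge0}2^{-k}=2T$.

Under (4), inequality (6) gives $\sup_w\delta_N(w)\to0$. By Lemma A.2, one threshold then works for all initializations.

For the last assertion, let $p_n(Q)$ be the fraction of nodes of $G_n$ whose ball has type $Q$, and let $p(Q)$ be its probability under $\mu$. There are countably many types, and
$$\sup_w|\mathcal L_n(w)-\mathcal L(w)|\le M\sum_Q|p_n(Q)-p(Q)|=2M\sum_Q\big(p(Q)-p_n(Q)\big)^+.$$
Each term of the last sum is at most $p(Q)$ and tends to zero in probability. Dominated convergence gives (4). ∎

**Remark B.1 (Smaller batches).** For independent steps, any batch threshold $B\ge2C^2/\epsilon^2$ suffices for $t^*<T$. This follows by combining Lemma A.1 with the usual inexact descent estimate (see Ajalloeian and Stich, 2020). Indeed, (5) gives
$$\mathcal L(W_{t+1})\le\mathcal L(W_t)-\tfrac\eta2|\nabla\mathcal L(W_t)|^2+\tfrac\eta2|\nabla f_t(W_t)-\nabla\mathcal L(W_t)|^2.$$
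Given $W_t$, the last squared norm has mean at most $C^2/B+2C\delta_N(W_t)$, because the minibatch error is centered given the graph. Since $|W_t-W_0|\le t$, summing yields
$$\frac1T\sum_{t<T}\mathbb E|\nabla\mathcal L(W_t)|^2\le\frac{\epsilon^2}4+\frac{C^2}B+2C\,\mathbb E\sup_{|w-W_0|\le T}\delta_N(w).$$
The functions $\delta_N$ are $2C$-Lipschitz, so they tend to zero uniformly on balls. By dominated convergence, the right side is at most $\epsilon^2$ for large $N$.

## Appendix C. Examples on the Scope of the Theorem

In both examples, $G_n$ is a cycle, $d=1$, and the GNN outputs its single weight $w$ at every node.

**Example C.1 (Position of the norm and batch size).** Give the nodes independent uniform labels $(y,\theta)\in\{\pm1,\pm\sqrt2\}\times\{0,\pi/2\}$, and let
$$\ell(w)=3-\cos w+y\sin(w+\theta).$$
Assumptions 5.1–5.3 hold, and $\mathcal L'(w)=\sin w$. By the symmetry of $y$, for every $w$,
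$$\mathbb E_\mu|\ell'(w)|\ge\mathbb E|y\cos(w+\theta)|\ge\tfrac12.$$
So no weight meets a small tolerance if the norm is taken before averaging over $\mu$.

Next, fix any $\eta>0$ and any batch size $b$. At each step, use a fresh graph and $b$ distinct nodes. The function
$$g(w)=\mathbb E\big[\,|\sin W_{t+1}|\ \big|\ W_t=w\big]$$
is continuous, periodic and independent of $n$. Suppose $g(w)=0$. Batches with a constant label have positive probability, so
$$w-\eta\sin w-\eta y\cos(w+\theta)\in\pi\mathbb Z$$
for all eight labels. Subtracting the relations for $y$ and $-y$ shows that both $2\eta\cos(w+\theta)$ and $2\sqrt2\,\eta\cos(w+\theta)$ lie in $\pi\mathbb Z$. This forces $\cos(w+\theta)=0$ for both values of $\theta$, which is impossible.

Hence $\min g>0$. Starting from $W_0=\pi/2$, we get $t^*=\infty$ for all sufficiently small $\epsilon$, whatever the graph size. At a fixed learning rate, the batch size must therefore grow as $\epsilon\to0$.

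**Example C.2 (Mean hitting time).** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and zero outside $[-2,2]$. Put
$$\ell(w;G,v)=(1+\sin w)\,\chi(w/m),$$
where $m$ is the size of the component of $v$, and $w/\infty=0$. Assumption 5.1 holds because $m\ge1$. For fixed $w$, the loss is determined by the ball of radius $\lceil|w|\rceil$, so Assumption 5.2 holds. The cycles converge to the infinite path, and $\mathcal L(w)=1+\sin w$.

Let $W_0$ be standard Gaussian, and train on cycles of any fixed size $n$. With positive probability, $|W_0|>2n$ and $|\cos W_0|>1/2$. On this event every sampled gradient is zero, so the weights never move and $\tau=\infty$ for all $\epsilon\le1/2$. Thus $\mathbb E\tau=\infty$ for every fixed graph size, batch size and learning rate, although Theorem 5.4 applies.
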